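\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bE{\mathbb E}\def\bP{\mathbb P}\def\bR{\mathbb R}\def\bT{\mathbb T}
\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cG{\mathcal G}\def\cH{\mathcal H}
\def\cI{\mathcal I}\def\cL{\mathcal L}\def\cN{\mathcal N}\def\cO{\mathcal O}
\def\cP{\mathcal P}\def\cR{\mathcal R}\def\cT{\mathcal T}\def\cX{\mathcal X}
\def\sS{\mathscr S}\def\1{\mathbf 1}\def\eps{\varepsilon}
\def\Lap{\boldsymbol\Delta}\def\dv{\boldsymbol\delta}
\newcommand{\wh}{\widehat}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}

\title{Efficient drift estimation for discretely sampled semilinear SPDEs\\ and a critical dimension}
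\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textsc{Abstract:} We determine how accurately the drift coefficient of a nonlinear stochastic heat equation can be estimated from $N$ Fourier modes observed at $M$ times in a fixed interval. The equation is posed on the $d$-dimensional torus. It has dissipation $(-\Lap)^\beta$, sufficiently regular additive noise, and a polynomial nonlinearity of differential order $m<2\beta$. Solutions that can explode are conditioned to stay bounded. If $d<6\beta-2m$, then for every sequence $M=M_N$ the experiment is locally asymptotically normal with the Fisher information of the linear equation, and an explicit estimator attains this bound. This covers the Navier--Stokes equations in dimensions two and three. The restriction on $d$ cannot be dropped. For the Fisher--KPP equation ($m=0$) with $M$ fixed, the linear rate $\sqrt N$ is unattainable when $d>6\beta$, even though the nonlinearity is known and may be arbitrarily weak. For $6\beta<d<10\beta$ the optimal rate is $N^{3\beta/d}(\log N)^{3/2}$, and we find the sharp constant and an efficient estimator.

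\smallskip
\noindent\textsc{Keywords:} semilinear SPDE, discrete sampling, local asymptotic normality, efficient estimation, stochastic Navier--Stokes equations, Malliavin calculus.

\smallskip
\noindent\textsc{MSC2020:} 60H15, 62F12, 62M05, 60H07.
}

\section{Introduction}

The stochastic partial differential equations (SPDEs) used to model fluids, phase separation and populations are nonlinear, and they are fitted to finitely many measurements. Their statistical theory is most complete when one of these two features is absent; see the survey \cite{Cia}. In the spectral approach \cite{HR} the coefficient $\theta$ of the leading operator is estimated from the first $N$ Fourier modes of the solution. For linear equations sampled at discrete times the likelihood is Gaussian, and it was studied in \cite{PiR}. Cialenco, Delgado-Vences and Kim \cite{CDK} let the number $M$ of sampling times grow with $N$. They gave conditions under which a Riemann sum version of the maximum likelihood estimator keeps the continuous time rate. They also drew attention to estimation from a single instant,\footnote{For fixed $M$ the Riemann sum estimator has to be replaced by the exact one. With zero initial value and fixed $M\ge2$ it is of order $N^{-2\beta/d}$, contrary to a statement in the April 2019 version of \cite{CDK}. We use no result of that paper.} and asked for a theory of discrete sampling for nonlinear equations.

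Spectral estimators for nonlinear equations observed continuously in time were developed in \cite{CGH,PS,CHL}. The central limit theorems of \cite{CGH,PS} need either the whole solution, to evaluate the nonlinear term, or enough regularity for that term to be truncated or ignored. Discrete observations in physical space are treated in dimension one in \cite{HT2,CKP}. The lower bounds for the leading coefficient that we know of are derived from linear equations \cite{HT1,ACP,PR}, and the recent efficiency theory for partially observed systems in \cite{GG} is also linear. Such bounds do not say what is possible for a given nonlinearity. The difficulty is that $N$ modes of a nonlinear equation are neither Gaussian nor Markov, and their likelihood is not available.

\smallskip\noindent
\textbf{The goal of this paper} is to find the exact asymptotic information in the $N\times M$ observations, together with estimators that use all of it. Let $\beta$ be the power of the Laplacian and $m$ the order of the nonlinearity.
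\begin{enumerate}[$\rhd$]
\item In Section~\ref{sec:below} we assume $d<6\beta-2m$. We prove local asymptotic normality (LAN) with the information of the linear equation, which is of order $N\min(M,N^{2\beta/d})$, and we construct an efficient estimator. \emph{No condition links $M$ to $N$}. The theorem applies to the Burgers equation, to Navier--Stokes for $d=2,3$, to reaction--diffusion systems for $d\le5$, and to Cahn--Hilliard for $d\le7$.
\item In Section~\ref{sec:above} we take the reaction term $c_0u-cu^2$, $c\ne0$, and fix $M$. We show that $d=6\beta$ is a true threshold: above it, \emph{the nonlinearity changes the optimal rate}. For $6\beta<d<10\beta$ we prove LAN and construct an efficient estimator. The information is no longer $NM/(2\theta^2)$ but
\[
\frac{M\theta}{6\pi^3c^2\sigma^2}\Big(a\log\frac N{a^3}\Big)^3 ,
\]
where $a\asymp N^{2\beta/d}$ is the largest observed eigenvalue of $(-\Lap)^\beta$ and $\sigma$ is the noise level.
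\end{enumerate}
The threshold has a simple explanation. A mode of frequency $K\asymp N^{1/d}$ relaxes in time $K^{-2\beta}$ and feels the nonlinearity as a relative perturbation of size $K^{m-2\beta}$. During that time the slow modes move by $K^{-\beta}$, unobserved. The resulting error $K^{m-3\beta}$ is shared by all fast modes, so averaging over them does not remove it. It exceeds $N^{-1/2}$ exactly when $d>6\beta-2m$.

Several ideas are borrowed. Splitting off the linear solution is the method of \cite{CGH,PS}. Writing a score as a Skorokhod integral is due to Gobet \cite{Gob}. Cancelling a drift only at the observation times is in the spirit of the time-shifted Girsanov method \cite{MS}. That method was used in \cite{CHT} to show that the one-time laws of the 2D Navier--Stokes equations are equivalent to Gaussian laws, which is closely related to our first theorem for that equation and fixed $M$. Recentering an approximate score is classical \cite{BS}. Extremal problems related to Lemma~\ref{lem:hardy} occur in the study of analytic continuation \cite{GH}. The proofs of the lemmas and the facts we need from Malliavin calculus are in the appendices.

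\smallskip\noindent
\textbf{Limitations and open problems.} We keep the time horizon fixed, work on the torus, and assume that everything except $\theta$ is known. Our regularity conditions on the noise are probably not optimal. We prove sharpness of the threshold only for $m=0$. For the Fisher--KPP equation we do not determine the information when $d=6\beta$, when $d\ge10\beta$, or when $d>6\beta$ and $M\to\infty$.

\section{The model and auxiliary results}\label{sec:setup}

Let $\bT^d=(\bR/2\pi\mathbb Z)^d$ carry the normalized Lebesgue measure. Let $H$ be $L^2(\bT^d;\bR^n)$ or, if $n=d\ge2$, its divergence free subspace. We write $H^r$ for the Sobolev scale, with norms $\|\cdot\|_r$ and $|\cdot|=\|\cdot\|_0$, and $\cX_r=L^\infty(0,T;H^r)$. The supremum over all variables is $\|\cdot\|_\infty$. Fix an orthonormal basis $(h_k)$ of $H$ made of constant vectors times $\cos(j\cdot x)$ or $\sin(j\cdot x)$, with $-\Lap h_k=\lambda_k^2h_k$ and $0=\lambda_1\le\lambda_2\le\dots$. Counting lattice points gives
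\begin{equation}\label{eq:weyl}
\#\{k:\lambda_k\le x\}=c_Hx^d+O(x^{d-1}).
\end{equation}
Put $A=(-\Lap)^\beta$, $a_k=\lambda_k^{2\beta}$ and $Bh_k=\sigma(1\vee\lambda_k)^{-\gamma}h_k$. Let $W=\sum_kw_kh_k$, where the $w_k$ are independent standard Brownian motions. We consider
\begin{equation}\label{eq:spde}
dU+\theta AU\,dt=F(U)\,dt+B\,dW,\qquad t\in[0,T],\quad U(0)=U_0,
\end{equation}
with $\theta,\beta,\sigma>0$ and a smooth deterministic $U_0\in H$. Throughout we assume
\begin{equation}\label{eq:ass}
F(u)=\cL f(u),\qquad 0\le m<2\beta,\qquad \gamma>d+\beta .
\end{equation}
Here $f:\bR^n\to\bR^{n'}$ is a polynomial, and $\cL$ is a Fourier multiplier with symbol $O((1+|j|)^m)$ that maps smooth real fields into $H$. For Navier--Stokes, $f(u)=u\otimes u$, $\cL$ is the Leray projection of $-\operatorname{div}$, and $\beta=m=1$.

Let $s=\gamma+\beta-d/2$, so that $s>d/2+2\beta$. Set
\[
Se(t)=\int_0^te^{-\theta A(t-t')}e(t')\,dt',\qquad Z(t)=\int_0^te^{-\theta A(t-t')}B\,dW(t').
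\]
The process $Z$ has all moments in $C([0,T];H^r)$ for $r<s$; see \cite{DZ}. For $q,r\ge0$ and $t\le T$ we have the standard bounds
\begin{equation}\label{eq:std}
\|e^{-\theta At}\|_{H^{r-q}\to H^r}\le Ct^{-q/2\beta},\qquad \|F(u)\|_{r-m}\le C(\|u\|_\infty)(1+\|u\|_r).
\end{equation}
Hence \eqref{eq:spde} has a unique maximal mild solution $U^\theta$ in $H^r$, $d/2<r<s$, which exists as long as it stays bounded. We put $\|U^\theta\|_\infty=\infty$ if it explodes by time $T$.

Let $\Delta=T/M$ and $t_i=i\Delta$, and let $P_N$ be the projection onto $h_1,\dots,h_N$. The data are
\[
\cO U=(P_NU(t_i))_{0\le i\le M}.
\]
To allow for explosion, fix $R\in(\|U_0\|_\infty,\infty]$ and let $\bP^N_\theta$ be the law of $\cO U^\theta$ given $\Omega_\theta=\{\|U^\theta\|_\infty<R\}$. This event has positive probability, because $Z$ has full support among paths starting at zero. At the true value $\theta_0$ we assume
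\begin{equation}\label{eq:R}
\bP(\|U^{\theta_0}\|_\infty=R)=0 .
\end{equation}
If the solution is global, as for Burgers, Allen--Cahn and 2D Navier--Stokes, take $R=\infty$ and there is no conditioning. Otherwise \eqref{eq:R} holds for all but countably many finite $R$. Neither the estimators nor the information will depend on $R$.

We call $\wh\theta_N$ \emph{efficient with information $I_N$} if $I_N\to\infty$ and, under $\bP^N_{\theta_0}$, for every $\tau\in\bR$,
\begin{equation}\label{eq:lan}
Y_N:=\sqrt{I_N}(\wh\theta_N-\theta_0)\overset d\longrightarrow\cN(0,1),\qquad
\log\frac{d\bP^N_{\theta_0+\tau/\sqrt{I_N}}}{d\bP^N_{\theta_0}}=\tau Y_N-\frac{\tau^2}2+o_\bP(1).
\end{equation}
This includes LAN. By the H\'ajek--Le Cam theorems \cite[Chapter II]{IH}, $\wh\theta_N$ is then regular, no regular estimator has smaller asymptotic variance, and every estimator has local asymptotic minimax quadratic risk at least $1/I_N$.

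\smallskip\noindent
\textbf{Notation.} Limits are taken as $N\to\infty$, along arbitrary sequences $M=M_N\ge1$ and $\theta=\theta_N\to\theta_0$. We write $\simeq$ for a ratio tending to one and $\asymp$ for a ratio bounded above and below. Put
\begin{gather*}
K=\lambda_N,\quad a=a_N,\quad L=\log K,\quad \eps=K^{m-2\beta},\quad \kappa=K^{d/2-s},\\
\delta=\min(\Delta,1/a),\qquad \Upsilon=NMa\delta\asymp N\min(M,a).
\end{gather*}
Note that $N\asymp K^d$ and $\kappa\le1/a$. We write $x\prec y$, or $x=O_\prec(y)$, if $K^{-\eta}x/y\to0$ in probability for every $\eta>0$. A quantity is $O(K^{-\infty})$ if it is $\prec K^{-j}$ for all $j$.

When $F=0$ and $U_0=0$, the modes are independent Gaussian autoregressions. With $x_k=\theta a_k\Delta$, their Fisher information is
\begin{equation}\label{eq:fisher}
\cI_{N,M}(\theta)=\frac1{\theta^2}\sum_{\substack{k\le N\\a_k>0}}\sum_{i=1}^M\bigg[\frac{x_k^2(1-e^{-2(i-1)x_k})}{e^{2x_k}-1}+\frac12\Big(1-\frac{2x_k}{e^{2x_k}-1}\Big)^2\bigg].
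\end{equation}
The $k$th term and its $\theta$-derivative are $O(\min(M,a_k))$, and the term is of exactly this order for large $k$. Thus $\cI_{N,M}(\theta)\simeq\cI_{N,M}(\theta_0)\asymp\Upsilon$, and any $o(N)$ of the modes contribute $o(\Upsilon)$.

\subsection{A criterion for efficiency}

Fix $r\in(d/2+2\beta,s)$, later taken close to $s$, and $\varrho>1+\|U_0\|_r$. Let $F^\varrho(u)=\chi(\|u\|_r^2)F(u)$, where $\chi\in C_c^\infty$ equals one on $[0,(\varrho+1)^2]$. This map from $H^r$ to $H^{r-m}$ is bounded together with all its derivatives. Let $u=u^\theta$ solve \eqref{eq:spde} with $F^\varrho$ in place of $F$. Then $u=U$ on
\[
E_\theta=\{\|u^\theta\|_{\cX_r}<\varrho\}.
\]
By \eqref{eq:std} and Gronwall's inequality with a weakly singular kernel, $u$ has bounded moments in $\cX_{r'}$ for every $r'<s$. It is a smooth function of $Z\in C([0,T];H^r)$ with bounded derivative. It is also $C^1$ in $\theta$, and $\partial_\theta u$ has bounded moments in $\cX_r$.

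Let $\cH=L^2(0,T;H)$. We denote by $D_v$ the Malliavin derivative in a direction $v\in\cH$, and by $\dv$ the Skorokhod integral.

\begin{lemma}\label{lem:crit}
Let $I_N\to\infty$ and let $\wh\theta_N$ be estimators. Suppose that for all large $\varrho$ there are random variables $\sS=\sS_N(\theta)$ and $v=v_N(\theta)\in\mathbb D^{1,2}(\cH)$ such that, along every sequence $\theta\to\theta_0$, we have $\bE\sS^2=O(I_N)$ and
\begin{enumerate}[(i)]
\item $\cO D_vu=\cO\partial_\theta u$ on $E_\theta$, and $\bE(\dv(v)-\sS)^2+\bE\|D_vu\|^2_{\cX_r}=o(I_N)$;
\item $I_N(\wh\theta_N(\cO u)-\theta)=\sS+o_\bP(\sqrt{I_N})$ on $E_\theta$.
\end{enumerate}
Then $\wh\theta_N$ is efficient with information $I_N$.
\end{lemma}

\subsection{The score by Malliavin calculus}

The next proposition supplies condition (i) in every dimension. It involves a deterministic function $\nu=\nu_{N,\theta}$ on $[0,T]$, and we allow two cases:
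\begin{enumerate}[(I)]
\item $\nu=0$;
\item $H=L^2(\bT^d;\bR)$, $h_1=1$, $F(u)=c_0u-cu^2$, $m=0$, $M$ is fixed, and $\nu\in H^1(0,T)$ vanishes at every $t_i$ and satisfies $\|\nu\|_{L^1}\prec1$.
\end{enumerate}
Let $Z^\tau$ solve $dZ^\tau=-(\theta A+\tau(A+2c\nu))Z^\tau dt+B\,dW$ with $Z^\tau(0)=0$. Let $\sS^{\rm lin}$ be the score at $\tau=0$ of the Gaussian family $\cO Z^\tau$, evaluated at $\cO Z$. Put
\begin{equation}\label{eq:S}
\sS=\sS^{\rm lin}-\frac1\sigma\int_0^T\nu'\,dw_1 .
\end{equation}

\begin{proposition}\label{prop:score}
Let $\eta>0$ and take $r$ close enough to $s$. For large $N$ there is $v\in\mathbb D^{1,2}(\cH)$ such that $\cO D_vu=\cO\partial_\theta u$ on $E_\theta$ and, with $\mathcal E=K^\eta\Upsilon(\eps^2+1/N)$,
\[
\bE(\dv(v)-\sS)^2\le C\mathcal E,\qquad \bE\|D_vu\|_{\cX_r}^2\le C(\mathcal E+\|\nu\|_\infty^2).
\]
\end{proposition}

\begin{proof}
We look for $v=v^0-\sigma^{-1}\nu'h_1+v^1$.

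\emph{Step 1: the linear equation.} Let $\cP$ be the orthogonal projection of $\cH$ onto the span of the functions $\1_{(t_{i-1},t_i]}(t)e^{-\theta a_k(t_i-t)}h_k$, $i\le M$, $k\le N$. Then $\cO SB=\cO SB\cP$, and $\cP W$ generates the same $\sigma$-field as $\cO Z$. Set
\[
\cR=(A+2c\nu)S,\qquad \cT=-\cP\cR+(1-\cP)\cR^*\cP,\qquad v^0=\cT W.
\]
The operator $\cT$ has finite rank and acts on each mode separately. We have $\|AS\|\le1/\theta$ on $\cH$. In case (II), on the $k$th mode, $\|S\|_{L^2\to L^\infty}\le C(1+a_k)^{-1/2}$ and $\|\cP\|_{L^1\to L^2}\le C(1+a_k)^{1/2}$. Hence $\|\cT\|\le2\|\cP\cR\|\prec1$.

Let $y^0=\partial_\tau Z^\tau|_{\tau=0}-SBv^0=-S(A+2c\nu)Z-SBv^0$. Since $\cP\cT=-\cP\cR$, we have $\cO y^0=0$. By duality, for smooth test functions $\phi$,
\[
\bE[\phi(\cO Z)\dv(v^0)]=\partial_\tau\bE\phi(\cO Z^\tau)|_{\tau=0}=\bE[\phi(\cO Z)\sS^{\rm lin}].
\]
The operator $\cT+\cP\cR\cP$ is antisymmetric, so by (B2) the variable $\dv(v^0)$ is a function of $\cP W$. Therefore $\dv(v^0)=\sS^{\rm lin}$. By (B4) and $\|S(\nu Z)\|_{\cX_r}\le\|\nu\|_{L^1}\|Z\|_{\cX_r}$, all moments of $SBv^0$ and $y^0$ in $\cX_r$ are $\prec1$.

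\emph{Step 2: a corrector.} Let $\delta_k=\min(\Delta,1/a_k,1/L)$. For a forcing $e=\sum e_kh_k$ define $(\cC e)_k=0$ if $k>N$, and otherwise
\[
(\cC e)_k(t)=\frac1{\delta_k}\sum_i\1_{(t_i-\delta_k,t_i]}(t)\,e^{\theta a_k(t_i-t)}e_{k,i},\qquad
e_{k,i}=\int_{t_{i-1}}^{t_i}e^{-\theta a_k(t_i-t)}e_k(t)\,dt .
\]
Then $\cO S\cC e=\cO Se$. For $k\le N$ and $t\in(t_{i-1},t_i]$,
\[
(S\cC e)_k(t)=\int_0^{t_{i-1}}e^{-\theta a_k(t-t')}e_k(t')\,dt'+\rho_k(t)e_{k,i},
\]
where $0\le\rho_k\le e^\theta$ and $\rho_k(t)=0$ unless $t_i-t\le1/L$. Fix $m'\in(m,2\beta)$. By \eqref{eq:std}, if the norms carry the weight $e^{-\omega t}$, then
\begin{equation}\label{eq:contr}
\|S(1-\cC)\|_{\cX_{r-m'}\to\cX_r}\le C\omega^{m'/2\beta-1}e^{\omega/L}.
\end{equation}
The operator $S(1-\cC)$ is also bounded from $L^1(0,T;H^r)$ to $\cX_r$, uniformly in $N$ and $M$.

Next we bound the cost of the correction,
\[
\|B^{-1}\cC e\|_\cH^2\le C\sum_i\sum_{k\le N}(1+\lambda_k)^{2\gamma}\delta_k^{-1}e_{k,i}^2 .
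\]
Put $\upsilon=(\gamma-r+m')/\beta$, so that $a^{\upsilon-1}\asymp N\eps^2K^{2(s-r+m'-m)}$. By Cauchy--Schwarz, $e_{k,i}^2\le CL\delta_k\int_{t_{i-1}}^{t_i}e^{-\theta a_k(t_i-t)}e_k^2\,dt$. So if $\|e\|_{\cX_{r-m'}}\le1$, then
\begin{equation}\label{eq:cost}
\|B^{-1}\cC e\|^2_\cH\le CLM\int_0^\Delta\max_{k\le N}(1+a_k)^\upsilon e^{-\theta a_kt}\,dt\le CL^2Ma\delta\,(a^{\upsilon-1}+1).
\end{equation}
Here we bounded the maximum by $1$ if $\upsilon\le0$, and by $C\min(a^\upsilon,t^{-\upsilon})$ otherwise. In case (II) the final bound also holds on the unit ball of $L^1(0,T;H^{r+2\beta-m'})$, where the cost is at most $CL\max_{k\le N}(1+a_k)^{\upsilon-1}$. Choose $r$ and $m'$ so that $2(s-r+m'-m)<\eta$.

\emph{Step 3: the nonlinear equation.} The function $V=u-Z=e^{-\theta At}U_0+SF^\varrho(u)$ is bounded in $\cX_{r+2\beta-m'}$, and so is its derivative with respect to $Z$. Consider the linear equation
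\[
y=y^0+S(1-\cC)e,\qquad e=\big[-AV+DF^\varrho(u)y\big]+\big[\nu(c_0-2cV)\big].
\]
By \eqref{eq:contr} it is a contraction in $y$ if $\omega$ is a large constant and $N$ is large. Put $v^1=B^{-1}\cC e$. By construction $\cO y=0$.

Differentiating the equation for $u$ gives
\[
\partial_\theta u=-SAZ-SAV+S\,DF^\varrho(u)\partial_\theta u,\qquad D_vu=SBv+S\,DF^\varrho(u)D_vu .
\]
In case (II), $SB(\sigma^{-1}\nu'h_1)=\nu h_1$, and $DF^\varrho(u)h_1+2cZ=c_0-2cV$ on $E_\theta$. So on $E_\theta$ both $y$ and $\partial_\theta u-D_vu-\nu h_1$ solve the Volterra equation
\[
y=y^0+S\big(-AV+\nu(c_0-2cV)+DF^\varrho(u)y-Bv^1\big).
\]
They are therefore equal, and $\cO D_vu=\cO\partial_\theta u$ on $E_\theta$.

The two brackets in $e$ are $C^1$ functions of the Gaussian pair $(Z,y^0)$, with values in $\cX_{r-m'}$ and $L^1(0,T;H^{r+2\beta-m'})$ respectively. Their norms and those of their derivatives are at most $C(1+\|\nu\|_{L^1}+\|y^0\|_{\cX_r})$. By (B1), (B3) and \eqref{eq:cost},
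\[
\bE\dv(v^1)^2\le\bE\|v^1\|_\cH^2+\bE\|Dv^1\|_{\rm HS}^2\le C\mathcal E .
\]
Finally, $\dv(v)-\sS=\dv(v^1)$, and $\|D_vu\|_{\cX_r}\le C(\|SBv^0\|_{\cX_r}+\|\nu\|_\infty+\|v^1\|_\cH)$ by Gronwall's inequality.
\end{proof}

\subsection{Linearization of the fast modes and the estimators}

Let $K_0=K/L^2$. Let $\Pi_0$ project onto the modes with $\lambda_k\le K_0$, and put $\Pi=P_N-\Pi_0$. Let $\Pi_J$ project onto the modes in
\[
J=\{k:\ K/L\le\lambda_k\le K-K/L\},\qquad |J|\simeq N .
\]
For a bounded $n'\times n$ matrix field $g(t,x)$ define $\Gamma_g(t)=B^{-1}\Pi\cL\,g(t)B$ on $\Pi H$, and let $\xi^g=\xi^{\theta,g}$ solve
\begin{equation}\label{eq:xi}
d\xi=(-\theta A+\Gamma_g)\xi\,dt+\Pi\,dW,\qquad\xi(0)=0 .
\end{equation}
We write $z=\xi^0=B^{-1}\Pi Z$ and $X=B^{-1}\Pi u$.

All bounds below are uniform over bounded sets of $g$. We have $\|\Gamma_g\|\le CL^{2\gamma}K^m\prec a\eps$, while $A\ge K_0^{2\beta}$ on $\Pi H$. For large $N$ the propagator of \eqref{eq:xi} over a time $t$ therefore has norm at most $\exp(-\theta K_0^{2\beta}t/2)$. This is $O(K^{-\infty})$ at time
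\[
\ell=L^2K_0^{-2\beta}\prec1/a .
\]
Let $y=\Xi_ge$ solve $y'=(-\theta A+\Gamma_g)y+\Pi e$, $y(0)=0$. Young's inequality gives, with norms in time,
\begin{equation}\label{eq:ode}
a\|y\|_{L^q}+\|y'\|_{L^q}\prec\|e\|_{L^q}\quad(q=2,\infty),\qquad\sqrt a\,\|y\|_{L^\infty}\prec\|e\|_{L^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:res}
\xi^g=z+\Xi_g\Gamma_gz,\qquad\Xi_g-\Xi_{\tilde g}=\Xi_g\Gamma_{g-\tilde g}\Xi_{\tilde g},\qquad\partial_\theta\Xi_g=-\Xi_gA\,\Xi_g .
\end{equation}
So each derivative in $g$ gains a factor $\eps$, and derivatives in $\theta$ cost nothing. Put
\[
\tn y=(Na)^{-1/2}\sup_t\big(a|y(t)|+|y'(t)|\big).
\]
Since $\bE\sup_t|z|^2\prec N/a$, we get
\begin{equation}\label{eq:tn}
\bE\tn{\xi^g-z}^2\prec\eps^2,\qquad\bE\tn{\partial_\theta^jz}^2\prec1\quad(j=1,2).
\end{equation}
The first bound also holds for the $\theta$-derivative of $\xi^g-z$, and for its first two $g$-derivatives in bounded directions.

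The next lemma says that, given the slow modes, the fast modes are nearly Gaussian.

\begin{lemma}\label{lem:lin}
There is a field $\bar g$, bounded by a constant and depending only on $\Pi_0W$, such that on $E_\theta$
\[
\|\bar g-f'(u)\|_\infty+\|f'(P_Nu)-f'(u)\|_\infty\prec\kappa,\qquad\tn{\Pi_J(X-\xi^{\bar g})}\prec\eps\kappa .
\]
\end{lemma}

By this lemma and \eqref{eq:tn}, the pilot estimator $\widetilde\theta=|J|/\big(2\sum_{k\in J}a_kX_k(T)^2\big)$ satisfies $|\widetilde\theta-\theta|\prec\eps+N^{-1/2}$ on $E_\theta$.

Both of our estimators are built as follows. Choose a quadratic form $Q^\vartheta$ in the variables $y_k(t_i)$, $k\in J$. For deterministic $g$ let $b^\vartheta(g)=\bE Q^\vartheta(\xi^{\vartheta,g})$. Put
\begin{equation}\label{eq:G}
\wh g(t)=f'(P_Nu(t_i))\ \text{ for }t\in(t_{i-1},t_i],\qquad\cG(\vartheta)=Q^\vartheta(X)-b^\vartheta(\wh g).
\end{equation}
Let $\wh\theta_N$ be the zero of $\cG$ in the window $\{\vartheta>0:|\vartheta-\widetilde\theta|\le(\eps+N^{-1/2})^{1/2}\}$ if there is exactly one, and $\widetilde\theta$ otherwise. This is a function of the data alone. Computing $b^\vartheta(\wh g)$ amounts to solving a matrix Lyapunov equation with piecewise constant coefficients.

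\section{Asymptotics below the critical dimension}\label{sec:below}

Here $Q^\vartheta$ is the quadratic part of the exact score of the linear equation. Let $\rho=e^{-\vartheta a_k\Delta}$. For a sequence with $y_0=0$,
\[
\sum_{i=1}^M(y_i-\rho y_{i-1})^2=\rho\sum_{i=1}^M(y_i-y_{i-1})^2+(1-\rho)^2\sum_{i=1}^My_i^2+\rho(1-\rho)y_M^2 .
\]
Dividing by the transition variance $(1-\rho^2)/(2\vartheta a_k)$ leads to $Q^\vartheta=\sum_{i=1}^MQ_i^\vartheta$, where
\begin{multline}\label{eq:Q}
Q^\vartheta_i(y)=-\frac12\,\frac\partial{\partial\vartheta}\sum_{k\in J}\vartheta a_k\bigg[\frac{(y_k(t_i)-y_k(t_{i-1}))^2}{\sinh(\vartheta a_k\Delta)}\\
+2\tanh\Big(\frac{\vartheta a_k\Delta}2\Big)y_k(t_i)^2+\1_{i=M}\frac{2y_k(T)^2}{e^{\vartheta a_k\Delta}+1}\bigg].
\end{multline}
Thus $\vartheta\mapsto Q^\vartheta(z)-b^\vartheta(0)$ is the score function of the modes $J$ of $\cO Z$. The three coefficients in $Q_i^\vartheta$, and their first two $\vartheta$-derivatives, are $O(ae^{-\vartheta a_k\Delta/2})$, $O(a^2\delta)$ and $O(a)$ respectively. Accordingly we set
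\[
[y]_i^2=a|y(t_i)-y(t_{i-1})|^2+a^2\delta|y(t_i)|^2+\1_{i=M}\,a|y(T)|^2,\qquad\Upsilon_i=N(a\delta+\1_{i=M}).
\]
Then $\sum_i\Upsilon_i\asymp\Upsilon$. For the associated bilinear forms and $j\le2$,
\begin{equation}\label{eq:semi}
|\partial_\vartheta^jQ_i^\vartheta(y,\tilde y)|\le C[\Pi_Jy]_i[\Pi_J\tilde y]_i,\qquad\bE[z]_i^2\prec\Upsilon_i,\qquad[y]_i^2\le C\Upsilon_i\tn y^2 .
\end{equation}
The constants do not depend on $M$. Write $b=\sum_ib_i$ for the corresponding decomposition of $b$. We drop the superscript $\vartheta$ when $\vartheta=\theta$.

\begin{lemma}\label{lem:b}
Uniformly in $i$, in $\vartheta$ near $\theta_0$, and in deterministic $g$ in a bounded set of $L^\infty$:
\begin{enumerate}[(a)]
\item the first two $g$-derivatives of $b_i$, and $\partial_\vartheta(b_i^\vartheta(g)-b_i^\vartheta(0))$, are $O_\prec(\eps\Upsilon_i)$, while $|\partial_\vartheta^2b_i^\vartheta(0)|\prec\Upsilon_i$;
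\item changing $g$ outside $(t_i-2\ell,t_i]$ changes $b_i(g)$ by $O(K^{-\infty})\Upsilon_i$;
\item $\Var\big(Q(\xi^g)-Q(z)\big)\prec\eps^2\Upsilon$ and $\Var\big(\partial_\vartheta Q^\vartheta(z)\big)\prec\Upsilon$.
\end{enumerate}
\end{lemma}

The following lemma measures the effect of not seeing the slow modes between the sampling times.

\begin{lemma}\label{lem:freeze}
On $E_\theta$ we have $|b(\bar g)-b(\wh g)|\prec(\Upsilon N\eps^2/a)^{1/2}$.
\end{lemma}

\begin{theorem}\label{th:below}
Assume \eqref{eq:ass}, \eqref{eq:R} and $d<6\beta-2m$. Let $M=M_N\ge1$ be any sequence. Then the estimator defined by \eqref{eq:G} and \eqref{eq:Q} is efficient with information $\cI_{N,M}(\theta_0)$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:crit} with $\sS=\sS^{\rm lin}$, whose variance is $\cI_{N,M}(\theta)$. Condition (i) is case (I) of Proposition~\ref{prop:score} with $\eta$ small. For (ii) we work on $E_\theta$ and write
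\[
\cG(\theta)=\big[Q(z)-b(0)\big]+R_1+R_2+R_3,
\]
where
\[
R_1=Q(X)-Q(\xi^{\bar g}),\qquad R_2=Q(\xi^{\bar g})-b(\bar g)-Q(z)+b(0),\qquad R_3=b(\bar g)-b(\wh g).
\]
The bracket differs from $\sS$ by the score of $o(N)$ modes, which is $o_\bP(\sqrt\Upsilon)$. By Lemma~\ref{lem:lin}, \eqref{eq:tn}, \eqref{eq:semi} and $\Upsilon\le TNa$,
\[
|R_1|\prec\Upsilon\eps\kappa\le\Upsilon\eps/a\le C(\Upsilon N\eps^2/a)^{1/2}.
\]
The field $\bar g$ is independent of $\Pi W$. So $R_2$ is centered given $\Pi_0W$, and Lemma~\ref{lem:b}(c) gives $|R_2|\prec\eps\sqrt\Upsilon$. Lemma~\ref{lem:freeze} bounds $R_3$. Since $N\eps^2/a\asymp K^{d+2m-6\beta}$ is a negative power of $K$,
\begin{equation}\label{eq:G1}
\cG(\theta)=\sS+o_\bP(\sqrt\Upsilon).
\end{equation}

By Lemma~\ref{lem:lin}, \eqref{eq:tn}, \eqref{eq:semi} and Lemma~\ref{lem:b}(a), uniformly for $\vartheta$ near $\theta_0$,
\[
\cG'(\vartheta)=\partial_\vartheta\big(Q^\vartheta(z)-b^\vartheta(0)\big)+O_\prec(\eps\Upsilon).
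\]
The first term is the second derivative of a Gaussian log-likelihood. At $\vartheta=\theta$ its mean is $-\cI_{N,M}(\theta_0)(1+o(1))$, and its variance is $\prec\Upsilon$. Its $\vartheta$-derivative is $O_\prec(\Upsilon)$, and the length of the window is a negative power of $K$. Hence $\cG'=-\cI_{N,M}(\theta_0)(1+o_\bP(1))$ uniformly on the window.

Both $|\widetilde\theta-\theta|$ and $\Upsilon^{-1/2}$ are negligible compared with the length of the window. So, up to an event of vanishing probability, $\cG$ has exactly one zero there, and (ii) follows from \eqref{eq:G1}.
\end{proof}

\begin{remark}
By \eqref{eq:fisher}, the information is $\simeq NM/(2\theta_0^2)$ if $M=o(N^{2\beta/d})$. If $M/N^{2\beta/d}\to\infty$, it is $\simeq T\sum_{k\le N}a_k/(2\theta_0)$, as for the linear equation observed continuously. For Navier--Stokes with $d=2,3$, the optimal rate for the viscosity is therefore $\sqrt{N\min(M,N^{2/d})}$.
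\end{remark}

\section{Asymptotics above the critical dimension}\label{sec:above}

In this section $H=L^2(\bT^d;\bR)$, $h_1=1$, $M$ is fixed, $d>6\beta$, and
\[
F(u)=f(u)=c_0u-cu^2,\qquad c\ne0 .
\]
Thus $m=0$ and $\eps=1/a$. For $d<6\beta$, Theorem~\ref{th:below} gives this equation the information $NM/(2\theta_0^2)$. We now show that a short excursion of the spatial mean, just before each sampling time, can imitate a change of $\theta$ in all observed modes at once. The least energy of such an excursion is governed by
\[
\mu=\frac1\pi\log\frac N{a^3}\asymp L,\qquad\cA=\frac{(\mu a)^3}3 .
\]
For functions on $(0,\infty)$, a hat denotes the Laplace transform and $\|\cdot\|$ the $L^2$ norm. Put $\Psi_\varphi(x)=1+\wh\varphi(x)/x$. If $\psi(0)=1$ and $\psi'(0)=0$, then $\Psi_{\psi''}(x)=x\wh\psi(x)$.

\begin{lemma}\label{lem:hardy}
\begin{enumerate}[(a)]
\item There are $\psi=\psi_N\in H^2(0,\infty)$, supported in $[0,2L^2/a]$, with $\psi(0)=1$, $\psi'(0)=0$ and
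\[
\|\psi'\|_{L^1}\prec1,\qquad\|\psi''\|^2\le(1+o(1))\cA,\qquad\sum_{k\le N}\big(a_k\wh\psi(a_k)\big)^2=o(\cA).
\]
\item If $\varphi=\varphi_N$ satisfies $\|\varphi\|^2+\sum_{k\in J}\Psi_\varphi(a_k)^2=O(\cA)$, then $\|\varphi\|^2\ge(1-o(1))\cA$.
\end{enumerate}
\end{lemma}

The estimator comes from the dual problem. For $\alpha\in\bR^J$ let $\phi_\alpha(t)=\sum_k\alpha_ke^{-a_kt}/a_k$. From now on $\alpha$ is the minimizer of
\[
|\alpha|^2+\|\phi_\alpha\|^2=\sum_k\alpha_k^2+\sum_{k,l}\frac{\alpha_k\alpha_l}{a_ka_l(a_k+a_l)}\qquad\text{subject to}\quad\sum_k\alpha_k=1 .
\]
These weights depend only on the eigenvalues. We take
\begin{equation}\label{eq:Q2}
Q^\vartheta(y)=\frac{2\vartheta}M\sum_{i=1}^M\sum_{k\in J}\alpha_ka_k\,y_k(t_i)^2 .
\end{equation}

\begin{lemma}\label{lem:dual}
We have $|\alpha|^2=o(1/\cA)$, $\|\phi_\alpha\|^2\simeq1/\cA$ and $\|\cA\phi_\alpha+\psi''\|^2=o(\cA)$.
\end{lemma}

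\begin{theorem}\label{th:above}
Assume \eqref{eq:R}, $\gamma>d+2\beta$ and $6\beta<d<10\beta$, and fix $M\ge1$. Then the estimator defined by \eqref{eq:G} and \eqref{eq:Q2} is efficient with information
\[
I_N=\frac{M\theta_0\,\cA}{2c^2\sigma^2}=\frac{M\theta_0}{6\pi^3c^2\sigma^2}\Big(a\log\frac N{a^3}\Big)^3 .
\]
In particular, the optimal rate is $N^{3\beta/d}(\log N)^{3/2}=o(\sqrt N)$.
\end{theorem}

\begin{proof}
We check the conditions of Lemma~\ref{lem:crit}. The assumptions imply that $\kappa\le a^{-3/2}$ and that $N/a^5$ is bounded by a negative power of $K$.

\emph{Step 1: the score.} Apply case (II) of Proposition~\ref{prop:score} with
\[
\nu(t)=\frac1{2c}\,\psi'(2\theta(t_i-t)),\qquad t\in(t_{i-1},t_i].
\]
Over one sampling interval, the $k$th mode of $B^{-1}Z^\tau$ has autoregression coefficient $\exp(-\theta a_k\Delta-\tau(a_k\Delta-\frac1{2\theta}))$ and transition variance
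\[
q_k(\tau)=\int_0^\Delta\exp\Big(-2\theta a_kt-\frac\tau\theta\big(2\theta a_kt-1+\psi(2\theta t)\big)\Big)dt .
\]
Therefore
\[
q_k'(0)=-\frac1\theta\Big(\frac{\wh\psi(a_k)}{2\theta}-\Delta e^{-2\theta a_k\Delta}\Big),\qquad q_k(0)\asymp\frac1{1+a_k}.
\]
The information contained in the autoregression coefficients is summable over $k$, and the mode $k=1$ contributes $O_\prec(1)$. By Lemma~\ref{lem:hardy}(a),
\[
\bE(\sS^{\rm lin})^2\le C\sum_{k\le N}\big(a_k\wh\psi(a_k)\big)^2+O_\prec(1)=o(\cA).
\]
Since $L^2/a=o(\ell)$, \eqref{eq:S} becomes
\begin{equation}\label{eq:S2}
\sS=\frac\theta{c\sigma}\sum_i\int_{t_i-2\ell}^{t_i}\psi''(2\theta(t_i-t))\,dw_1(t)+o_{L^2}(\sqrt\cA).
\end{equation}
In particular $\bE\sS^2=O(\cA)$. In Proposition~\ref{prop:score} we have $\mathcal E\asymp K^\eta N/a^2=o(\cA)$ for small $\eta$, and $\|\nu\|_\infty^2\le CL^2a^{-1}\|\psi''\|^2=o(\cA)$. This proves (i).

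\emph{Step 2: the fluctuations of the fast modes are negligible.} We work on $E_\theta$. By \eqref{eq:ode} and \eqref{eq:res}, the map $e\mapsto(\Xi_ge)(t_i)$ on $\cH$ has norm $\prec a^{-1/2}$, and its $j$th derivative in $g$ has norm $\prec a^{-1/2-j}$. Given $\bar g$, the variables $\xi_k^{\bar g}(t_i)$ are thus centered Gaussians with variance $\prec1/a$, and $\max_k|\xi^{\bar g}_k(t_i)|\prec a^{-1/2}$. By Lemma~\ref{lem:lin} and Cauchy--Schwarz,
\[
|Q(X)-Q(\xi^{\bar g})|\prec|\alpha|\big(\sqrt N\eps\kappa+N\eps^2\kappa^2\big)\le C|\alpha|(N/a^5)^{1/2}.
\]
By independence of the modes, $\Var Q(z)\le2|\alpha|^2$. By \eqref{eq:var}, with the Hilbert--Schmidt norm placed on the matrix of $Q$, we have $\Var(Q(\xi^g)-Q(z))\prec\eps^2|\alpha|^2$. Lemma~\ref{lem:dual} now gives
\begin{equation}\label{eq:fast}
Q(X)-b(\bar g)=o_\bP(\cA^{-1/2}).
\end{equation}

\emph{Step 3: the motion of the mean.} Let $b^\vartheta_{k,i}(g)=2\vartheta a_k\bE\,\xi_k^{\vartheta,g}(t_i)^2$. The operator bounds of Step 2 and \eqref{eq:res} show, uniformly in $k\in J$, that $b_{k,i}^\vartheta-1$, its $\vartheta$-derivative and its first $g$-derivative are $O_\prec(1/a)$. The second $g$-derivative is $O_\prec(a^{-2})$. Up to $O(K^{-\infty})$, $b_{k,i}(g)$ depends only on $g$ on $(t_i-2\ell,t_i]$. By \eqref{eq:res} and independence of the $z_k$, its derivative at $g=0$ in a direction $\tilde g$ is
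\[
2\int_0^{t_i}\big(e^{-2\theta a_k(t_i-t)}-e^{-2\theta a_kt_i}\big)\langle\tilde g(t)h_k,h_k\rangle\,dt .
\]
On $(t_i-2\ell,t_i]$, Lemma~\ref{lem:lin} gives $\bar g(t)-\wh g(t)=2c(u(t_i)-u(t))+O_\prec(\kappa)$, and this is $O_\prec(a^{-1/2})$ by \eqref{eq:holder}. Since $h_k^2=1\pm\cos(2j\cdot x)$ with $|j|=\lambda_k$, we also have $\langle uh_k,h_k\rangle=u_1+O_\prec(K^{-s})$, where $u_1$ is the spatial mean. Taylor's formula and integration by parts give, uniformly in $k\in J$,
\begin{align*}
b_{k,i}(\bar g)-b_{k,i}(\wh g)&=4c\int_{t_i-2\ell}^{t_i}e^{-2\theta a_k(t_i-t)}\big(u_1(t_i)-u_1(t)\big)dt+O_\prec(a^{-5/2})\\
&=\frac{2c}{\theta a_k}\int_{t_i-2\ell}^{t_i}e^{-2\theta a_k(t_i-t)}\,du_1(t)+O_\prec(a^{-5/2}).
\end{align*}
Multiply by $\alpha_k/M$ and sum over $k$ and $i$. The errors add up to $O_\prec(|\alpha|(N/a^5)^{1/2})$. The process $u_1-\sigma w_1$ has bounded derivative and contributes $O(\sqrt\ell\,\|\phi_\alpha\|)$. With \eqref{eq:fast}, and then Lemma~\ref{lem:dual} and \eqref{eq:S2}, we obtain
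\begin{align}
\cG(\theta)&=\frac{2c\sigma}{\theta M}\sum_i\int_{t_i-2\ell}^{t_i}\phi_\alpha(2\theta(t_i-t))\,dw_1(t)+o_\bP(\cA^{-1/2})\notag\\
&=-\frac{\sS}{\theta_0I_N}+o_\bP(I_N^{-1/2}).\label{eq:G2}
\end{align}

\emph{Step 4: inversion.} Since $\sum_k\alpha_k=1$ and $a^{-1}\sum_k|\alpha_k|\le C(N/a^5)^{1/2}$, we have $b^\vartheta(\wh g)\to1$ and $\partial_\vartheta b^\vartheta(\wh g)\to0$ uniformly near $\theta_0$. By \eqref{eq:G2}, $Q(X)\to1$ in probability. As $Q^\vartheta=(\vartheta/\theta)Q$, it follows that $\cG'=1/\theta_0+o_\bP(1)$ uniformly on the window. The window has length of order $a^{-1/2}$, which dominates $|\widetilde\theta-\theta|$ and $I_N^{-1/2}$. So $\wh\theta_N-\theta=-\theta_0\cG(\theta)(1+o_\bP(1))$, and \eqref{eq:G2} gives (ii).
\end{proof}

\begin{remark}
The rate $\sqrt N$ is also unattainable when $d\ge10\beta$. In that case Step 1 gives $\bE\dv(v)^2+\bE\|D_vu\|_{\cX_r}^2\le CK^\eta N/a^2$. Integrating \eqref{eq:ibp} and using \eqref{eq:loc} shows that $\|\bP^N_\theta-\bP^N_{\theta_0}\|_{TV}\to0$ whenever $|\theta-\theta_0|\le K^{-\eta}a/\sqrt N$.
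\end{remark}

\appendix
\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Fix $\eta>0$. We first choose $\varrho$ and a Lipschitz function $G_\theta$ of the pair $(\|u^\theta\|_{\cX_r},\|u^\theta\|_\infty)$ such that, for $\theta$ near $\theta_0$,
\begin{equation}\label{eq:loc}
0\le G_\theta\le\1_{\Omega_\theta\cap E_\theta},\qquad\bE(\1_{\Omega_\theta}-G_\theta)\le\eta .
\end{equation}
If $R<\infty$, then \eqref{eq:std} gives $\|U^\theta\|_{\cX_r}\le C_R(1+\|Z\|_{\cX_r})$ on $\Omega_\theta$. For large $\varrho$ this is below $\varrho-1$, except with probability $\eta/2$. Take a function equal to one on $[0,\varrho-1]\times[0,R-\iota]$ and to zero outside $[0,\varrho)\times[0,R)$. For small $\iota$, \eqref{eq:loc} follows from \eqref{eq:R} and the continuity of $u^\theta$ in $\theta$. If $R=\infty$, cut off only the first variable, and use continuity and non-explosion at $\theta_0$. Since $\bE G_\theta$ is continuous and $\eta$ is arbitrary, \eqref{eq:loc} also shows that $\bP(\Omega_\theta)\to\bP(\Omega_{\theta_0})$.

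For $\phi\in C_b^1$, condition (i) and duality give, for almost every $\theta$,
\begin{equation}\label{eq:ibp}
\frac d{d\theta}\bE[\phi(\cO u)G_\theta]=\bE\big[\phi(\cO u)\big(G_\theta\dv(v)-D_vG_\theta+\partial_\theta G_\theta\big)\big].
\end{equation}
The integrated identity extends to bounded measurable $\phi$ by a monotone class argument. We have $|\partial_\theta G_\theta|\le C\|\partial_\theta u\|_{\cX_r}$ and, by (B5), $|D_vG_\theta|\le C\|D_vu\|_{\cX_r}$. So the right side is $\bE[\phi(\cO u)G_\theta\sS]+o(\sqrt{I_N})\|\phi\|_\infty$.

Fix $\Lambda>0$. Put $\theta_\tau=\theta_0+\tau/\sqrt{I_N}$ and $\phi_\tau=\phi\,\1_{|Y_N|\le\Lambda}\,e^{-\tau Y_N+\tau^2/2}$, where $|\phi|\le1$. By the product rule, uniformly in $\phi$ and bounded $\tau$,
\[
\frac d{d\tau}\bE[\phi_\tau(\cO u^{\theta_\tau})G_{\theta_\tau}]=\bE\big[\phi_\tau G_{\theta_\tau}\big(I_N^{-1/2}\sS-(Y_N-\tau)\big)\big]+o(1)=o(1).
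\]
Indeed, the integrand is bounded in $L^2$ and tends to zero in probability by (ii). Integrate in $\tau$, use \eqref{eq:loc}, and let $N\to\infty$ and then $\eta\to0$. It follows that on $\{|Y_N|\le\Lambda\}$ the measures $\bP^N_{\theta_\tau}$ and $e^{\tau Y_N-\tau^2/2}\bP^N_{\theta_0}$ differ by $o(1)$ in total variation.

By (ii) and \eqref{eq:loc}, $Y_N$ is tight under $\bP^N_{\theta_\tau}$ for every $\tau$. Letting $\Lambda\to\infty$ gives the expansion in \eqref{eq:lan}. It also shows that every limit in law $Y$ of $Y_N$ under $\bP^N_{\theta_0}$ satisfies $\bE e^{\tau Y-\tau^2/2}=1$ for all $\tau$. Hence $Y$ is standard normal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Let $\bar u$ solve the Galerkin equation
\[
d\bar u=(-\theta A\bar u+\Pi_0F^\varrho(\bar u))\,dt+\Pi_0B\,dW,\qquad\bar u(0)=\Pi_0U_0 .
\]
Like $u$, it has bounded moments in $\cX_{r'}$ for $r'<s$. Put $\bar g=f'(\bar u)$ if $\|\bar u\|_{\cX_r}\le\varrho+1$, and $\bar g=0$ otherwise. The difference $\tilde u=u-\bar u$ satisfies
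\[
\tilde u=(1-\Pi_0)u+S\Pi_0(F^\varrho(u)-F^\varrho(\bar u)).
\]
Gronwall's inequality in $H^r$ gives $\|\tilde u\|_{\cX_r}\to0$ in probability. So on $E_\theta$ we may assume that $\bar g=f'(\bar u)$ and that the cutoff $\chi$ is inactive for both solutions. Then $\|F(u)-F(\bar u)\|_{-m}\le C|\tilde u|$, and Gronwall's inequality in $L^2$ gives $\|\tilde u\|_{\cX_0}\prec K^{-s}$. Interpolation with $\cX_{r'}$ and Sobolev embedding give $\|\tilde u\|_\infty\prec\kappa$. Likewise $\|u-P_Nu\|_\infty\prec\kappa$. This proves the first claim.

Since $\Pi u=\Pi\tilde u$, Taylor's formula gives $B^{-1}\Pi F(u)=\Gamma_{\bar g}X+e_1+e_2$, where
\[
e_1=B^{-1}\Pi\big(F(\bar u)+\cL\,\bar g(1-\Pi)\tilde u\big),\qquad|e_2|\le CK^{\gamma+m}\|\tilde u\|_\infty|\tilde u|\prec\eps\kappa\sqrt{Na}.
\]
As $X(0)=O(K^{-\infty})$, the difference $X-\xi^{\bar g}$ equals $\Xi_{\bar g}(e_1+e_2)$ up to $O(K^{-\infty})$ in the norm $\tn\cdot$. By \eqref{eq:ode}, $\tn{\Xi_{\bar g}e_2}\prec\eps\kappa$.

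The forcing $e_1$ is bounded by a power of $K$. Because $f$ is a polynomial, the moduli of its frequencies lie within $CK_0$ of $K_0$ or of $K$, and $\Gamma_{\bar g}$ changes them by at most $CK_0$. For fixed $j$ write
\[
\Xi_{\bar g}e_1=\sum_{l<j}(\Xi_0\Gamma_{\bar g})^l\Xi_0e_1+(\Xi_0\Gamma_{\bar g})^j\Xi_{\bar g}e_1 .
\]
Since $K/L=LK_0$, the projection $\Pi_J$ annihilates the sum for large $N$. The last term is $O_\prec(\eps^jK^C)$ in the norm $\tn\cdot$, with $C$ independent of $j$. Taking $j$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:b}]
(a) Differentiate $b_i^\vartheta(g)=\bE Q_i^\vartheta(\xi^{\vartheta,g})$ and
\[
b_i^\vartheta(g)-b_i^\vartheta(0)=\bE Q_i^\vartheta(\xi^{\vartheta,g}-\xi^{\vartheta,0},\xi^{\vartheta,g}+\xi^{\vartheta,0}).
\]
Then apply \eqref{eq:semi}, Cauchy--Schwarz, and \eqref{eq:tn} with its versions for derivatives.

(b) Values of $g$ after $t_i$ play no role. If two fields agree on $(t_i-2\ell,t_i]$, the difference of the two solutions solves the homogeneous equation there. So this difference and its derivative are $O(K^{-\infty})$ in mean square on $[t_i-\ell,t_i]$. If $\Delta\le\ell$, this suffices, by \eqref{eq:semi} applied on that interval. If $\Delta>\ell$, then $y(t_{i-1})$ enters $Q_i$ only through coefficients of size $ae^{-\theta a_k\ell/2}=O(K^{-\infty})$.

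(c) For a path with $y(0)=0$,
\[
\sum_i[y]_i^2\le C\big(a^2\|y\|_{L^2}^2+\|y'\|_{L^2}^2\big).
\]
Indeed, $\delta|y(t_i)|^2\le2\int_{t_i-\delta}^{t_i}(|y|^2+\delta^2|y'|^2)$ and $|y(T)|^2\le2\|y\|_{L^2}\|y'\|_{L^2}$. The increments contribute at most $a\Delta\|y'\|^2_{L^2}$ if $\Delta\le1/a$, and at most $4a^2\delta\sum_i|y(t_i)|^2$ otherwise. By \eqref{eq:ode}, $\Xi_g$ therefore has operator norm $\prec1$ from $\cH$ into the seminorm $(\sum_i[\cdot]_i^2)^{1/2}$. By \eqref{eq:tn} and \eqref{eq:semi}, the squared Hilbert--Schmidt norms of $\Xi_0$ and $\Xi_g-\Xi_0$ are $\prec\Upsilon$ and $\prec\eps^2\Upsilon$. Apply \eqref{eq:var} to $Q(\xi^g-z,\xi^g+z)$ and to $\partial_\vartheta Q^\vartheta(z,z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
Stop $u$ when $\|u\|_r$ reaches $\varrho$. This changes nothing on $E_\theta$. The stopped process is an It\^o process in the algebra $H^{r-2\beta}\subset L^\infty$, with bounded drift and bounded Hilbert--Schmidt diffusion coefficient. By It\^o's formula the same holds for $g=f'(u)$. Kolmogorov's criterion gives
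\begin{equation}\label{eq:holder}
\sup_{|t-t'|\le2\ell}\big(\|u(t)-u(t')\|_\infty+\|g(t)-g(t')\|_\infty\big)\prec a^{-1/2}.
\end{equation}
Let $t^+$ be the first grid point not before $t$, and $g^+(t)=g(t^+)$. By Lemmas~\ref{lem:lin} and \ref{lem:b}(a), replacing $\bar g,\wh g$ by $g,g^+$ costs $O_\prec(\Upsilon\eps\kappa)$.

Let $s_i=(t_i-2\ell)\vee0$. By Lemma~\ref{lem:b}(b), in $b_i$ we may replace both fields by the constant path $g(s_i)$ outside $(s_i,t_i]$. Expanding around this constant path and using \eqref{eq:holder}, we get uniformly in $i$
\[
b_i(g)-b_i(g^+)=\int_{s_i}^{t_i}\langle k_i(t),g(t)-g(t^+)\rangle\,dt+O_\prec(\eps\Upsilon_i/a).
\]
Here $k_i$ is the kernel of the derivative of $b_i$ at the constant path. It is known at time $s_i$, and its $L^1$ norm in $(t,x)$ has a deterministic bound $\prec\eps\Upsilon_i$.

Write $g(t)-g(t^+)=-\int_t^{t^+}dg$. The drift contributes $O_\prec(\eps\Upsilon_i\ell)$. By the stochastic Fubini theorem, the martingale part is an It\^o integral over $(s_i,t_i]$ whose integrand has norm $\prec\eps\Upsilon_i$. Now
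\[
\sum_i\Upsilon_i\1_{(s_i,t_i]}(t)\le Na\delta(1+2\ell/\Delta)+N\prec N .
\]
So the sum of these It\^o integrals has second moment $\prec\eps^2N\sum_i\Upsilon_i\ell\prec\Upsilon N\eps^2/a$. All other errors add up to $O_\prec(\Upsilon\eps/a)$, which satisfies the claimed bound because $\Upsilon\le TNa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
The Laplace transform identifies $L^2(0,\infty)$ isometrically with the Hardy space $\mathbb H^2$ of the right half-plane.

(a) Consider the Chebyshev type function
\[
E(\zeta)=\frac{\cosh(\mu\arccos\zeta)}{\cosh(\mu\pi/2)} .
\]
It is analytic near the closed right half-plane, because $\arccos$ only changes sign across $[1,\infty)$. There $|\operatorname{Re}\arccos\zeta|\le\pi/2$, so $|E|\le1$. On $[1,\infty)$ we have $|E|\le2e^{-\mu\pi/2}$. Also $E(0)=1$, $E'(0)=-\mu\tanh(\mu\pi/2)$, and $E(\zeta/\mu)\to e^{-\zeta}$ locally uniformly in $\mathbb C$.

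Put $\omega=a/\sqrt L$, $a_*=a+\omega$ and
\[
\Phi(\zeta)=E(\zeta)\big(1+(\mu\tanh(\mu\pi/2)+\omega/a_*)\zeta\big)=1+\omega\zeta/a_*+O(\zeta^2).
\]
The function $x\Phi(a_*/x)-x-\omega$ is $O(1/(1+|x|))$ in the right half-plane. It is thus the transform of a real $\varphi_1\in L^2$. By Plancherel's theorem and the substitution $|x|=\mu a_*/|y|$,
\[
\frac{\|\varphi_1\|^2}{(\mu a_*)^3}=\frac1{2\pi}\int_\bR\Big|\Phi\Big(\frac{iy}\mu\Big)-1-\frac{i\omega y}{\mu a_*}\Big|^2\frac{dy}{y^4}\longrightarrow\frac1{2\pi}\int_\bR\frac{|e^{-iy}(1+iy)-1|^2}{y^4}\,dy=\frac13 .
\]
The integrands are bounded by $C/(1+y^2)$, which justifies the limit. The last equality holds because $(1-e^{-\zeta}(1+\zeta))/\zeta^2$ is the transform of $t\1_{[0,1]}(t)$. Define
\[
\psi(t)=e^{-\omega t}\Big(1+\omega t+\int_0^t(t-t')\varphi_1(t')\,dt'\Big).
\]
Then $\psi(0)=1$, $\psi'(0)=0$ and
\[
\wh\psi(x)=\frac{\Phi(a_*/(x+\omega))}{x+\omega},\qquad\wh{\psi''}(x)=\frac{x^2\wh\varphi_1(x+\omega)-\omega^2x}{(x+\omega)^2}.
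\]
The second formula gives $\|\psi''\|\le\|\varphi_1\|+C\omega^{3/2}\simeq\sqrt\cA$. The first gives $|a_k\wh\psi(a_k)|\le C\mu e^{-\mu\pi/2}a/a_k$ for $2\le k\le N$. Since $d>4\beta$, we have $\sum_{k=2}^N(a/a_k)^2\le CN$. Hence
\[
\sum_{k\le N}(a_k\wh\psi(a_k))^2\le C\mu^2e^{-\mu\pi}N=C\mu^2a^3=o(\cA).
\]
Finally, $|\psi|+|\psi'|/\omega\le C(1+\|\varphi_1\|\omega^{-3/2})e^{-\omega t/2}$, so $\|\psi'\|_{L^1}\prec1$. Multiply $\psi$ by a smooth cutoff that decreases from one to zero on $[L^2/a,2L^2/a]$. This worsens all the bounds by only $O(K^{-\infty})$.

(b) Write $\Psi=\Psi_\varphi$ and fix $1<p_1<p_2$. We first show that
\begin{equation}\label{eq:small}
\sup_{[a/p_2,\,a/p_1]}|\Psi|\prec e^{-\mu\pi/2}.
\end{equation}
Let $0<\eta<1$, and divide the interval into equal pieces of length $\asymp aK^{-\eta}$. By \eqref{eq:weyl}, each piece contains $a_k$ for at least $C^{-1}NK^{-\eta}$ indices $k\in J$. It therefore contains a point where $\Psi^2\le C\cA K^\eta/N\le C\mu^3e^{-\mu\pi}K^\eta$. By Cauchy--Schwarz, $|\Psi^{(j)}|\le C_j\mu^{3/2}a^{-j}$ on the interval. Lagrange interpolation through $j$ such points, taken from every other piece near the point considered, gives
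\[
|\Psi|\le C_j\mu^{3/2}\big(e^{-\mu\pi/2}K^{\eta/2}+K^{-j\eta}\big).
\]
Taking $j$ large proves \eqref{eq:small}.

The function $\zeta^{-2}(\Psi(\mu a/\zeta)-1)=\wh\varphi(\mu a/\zeta)/(\mu a\zeta)$ belongs to $\mathbb H^2$. It is the transform of some $\rho_N$ with $\|\rho_N\|^2=\|\varphi\|^2/(\mu a)^3$. It suffices to show that every weak limit $\rho$ of the $\rho_N$ has $\|\rho\|^2\ge1/3$. The functions
\[
\Theta_N(\zeta)=\frac{\Psi(\mu a/\zeta)}{(1+\zeta)^2}=\frac{1+\zeta^2\wh\rho_N(\zeta)}{(1+\zeta)^2}
\]
are bounded in $\mathbb H^2$. Along the subsequence they converge pointwise to $\Theta=(1+\zeta^2\wh\rho)/(1+\zeta)^2$.

Subtract from $\log|\Theta_N|$ the Poisson integral of the boundary values of $\log^+|\Theta_N|$. At real $\zeta>0$ that integral is at most $C/\zeta$, since $\log^+x\le x^2$. The difference is subharmonic and nonpositive. By \eqref{eq:small} and $\mu\asymp L$, it is at most $-(1-o(1))\mu\pi/2$ on $[\mu p_1,\mu p_2]$. Let $\varpi$ be the harmonic measure of $[p_1,p_2]$ in the right half-plane with this segment removed. The maximum principle gives
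\[
\log|\Theta_N(\zeta)|\le C/\zeta-(1-o(1))\tfrac\pi2\,\mu\,\varpi(\zeta/\mu),\qquad\zeta>0 .
\]
By odd reflection $\varpi$ is harmonic near $0$, so $\mu\varpi(\zeta/\mu)\to\zeta\varpi'(0)$. As $p_1\downarrow1$ and $p_2\uparrow\infty$, $\varpi$ increases to $\frac2\pi\operatorname{Re}\arcsin\zeta$, and $\varpi'(0)\to2/\pi$. Therefore $|\Theta(\zeta)|\le e^{C/\zeta-\zeta}$ for $\zeta>0$.

Write $\Theta=\wh\rho_*$ with $\rho_*\in L^2$. The function $\int_0^1e^{\zeta(1-t)}\rho_*(t)\,dt$ is entire of exponential type. It is bounded on the left half-plane and, by the last estimate, on the positive axis. By the Phragm\'en--Lindel\"of principle it is bounded everywhere. It tends to zero at $-\infty$, so it vanishes, and $\rho_*=0$ on $[0,1]$. Then $\zeta^{-2}+\wh\rho=(1+1/\zeta)^2\Theta$ is also the transform of a function vanishing on $[0,1]$. Thus $\rho(t)=-t$ on $[0,1]$, and $\|\rho\|^2\ge1/3$.
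\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For $q>0$ let $\mathcal V(q)$ be the minimum of $q|\tilde\alpha|^2+\|\phi_{\tilde\alpha}\|^2$ subject to $\sum_k\tilde\alpha_k=1$. Let $\mathcal K\varphi=(\wh\varphi(a_k)/a_k)_{k\in J}$, so that $\mathcal K^*\tilde\alpha=\phi_{\tilde\alpha}$. The usual least squares identities give
\[
\frac1{\mathcal V(q)}=\big\langle\1,(q+\mathcal K\mathcal K^*)^{-1}\1\big\rangle=\min_\varphi\Big\{\|\varphi\|^2+\frac1q\sum_{k\in J}\Psi_\varphi(a_k)^2\Big\}.
\]
By Lemma~\ref{lem:hardy}, $\mathcal V(q)\simeq1/\cA$ for every fixed $q$. Since $\mathcal V(1/2)\le\mathcal V(1)-|\alpha|^2/2$, the first two claims follow. Moreover,
\[
\langle\phi_\alpha,\psi''\rangle=\sum_k\alpha_k\big(a_k\wh\psi(a_k)-1\big)=-1+o(1).
\]
Expanding the square gives the third claim.
\end{proof}

\section{Facts from Gaussian analysis and Malliavin calculus}

We regard $W$ as an isonormal process on $\cH$ and use the following standard facts; see \cite[Chapter 1]{Nua} and \cite[Chapters 3 and 5]{Bog}.
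\begin{enumerate}[(B1)]
\item For $G\in\mathbb D^{1,2}$ and $v\in\mathbb D^{1,2}(\cH)$ we have $\bE D_vG=\bE[G\dv(v)]$ and $\bE\dv(v)^2\le\bE\|v\|^2_\cH+\bE\|Dv\|^2_{\rm HS}$. For deterministic $v$, $\dv(v)$ is the Wiener integral.
\item For a finite rank operator $\cT=\sum_j\langle\cdot,e_j\rangle\tilde e_j$, put $\cT W=\sum_jW(e_j)\tilde e_j$. If $\cT$ maps $\cH$ to itself, then $\dv(\cT W)=\sum_j(W(e_j)W(\tilde e_j)-\langle e_j,\tilde e_j\rangle)$. This depends only on the symmetric part of $\cT$ and has variance at most $2\|\cT\|^2_{\rm HS}$. In particular, for bounded maps $\cT_1,\cT_2$ from $\cH$ to a Euclidean space and a matrix $Q$,
\begin{equation}\label{eq:var}
\Var\langle\cT_1W,Q\cT_2W\rangle\le2\|\cT_1^*Q\cT_2\|_{\rm HS}^2 .
\end{equation}
\item Let $\mathsf Z$ be a Gaussian element of a separable Banach space, linear in $W$, and let $\mathsf Z'$ be an independent copy. Let $\Phi$ be a $C^1$ map into $\cH$ such that $\Phi$ and $\Phi'$ grow polynomially. Then $\Phi(\mathsf Z)\in\mathbb D^{1,2}(\cH)$ and $\bE\|D\Phi(\mathsf Z)\|^2_{\rm HS}=\bE\|\Phi'(\mathsf Z)\mathsf Z'\|_\cH^2$.
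\item If $\cT$ is bounded on $\cH$, the Gaussian process $SB\cT W$ has covariance at most that of $\|\cT\|Z$. By Anderson's inequality, the moments of its $\cX_r$ norm are at most those of $\|\cT\|\,\|Z\|_{\cX_r}$.
\item A bounded functional that is Lipschitz under Cameron--Martin shifts belongs to $\mathbb D^{1,2}$. Almost surely, its Malliavin derivative is its G\^ateaux derivative along $\cH$.
\end{enumerate}

\end{document}
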